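# On the Empirical Kernel Map in Transductive Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The transductive regression algorithm of Cortes and Mohri scales to large test sets by means of an empirical kernel map, which confines its hypothesis to the span of the kernel functions centered at the $m$ labeled points. We determine the worst-case cost of this restriction for Gaussian kernels. The inputs are distinct points of a cube of dimension $D\ge2$, the labels are noise-free and $s$-Hölder with $0<s\le1$, there are at least a constant times $m^2$ test points, and predictions are not clipped. For a fixed kernel width, the best function in the span has worst-case squared test error of order $(\log\log m/\log m)^{2s}$. With the width also chosen in hindsight, the order is $(m\log^{D/2}m)^{-2s/(2s+D)}$. Both rates are tight up to constants, and the lower bounds put no restriction on the coefficients. In contrast, $m$ centers selected from the full sample give the minimax rate $m^{-2s/D}$ for every fixed width, with the same order of exact arithmetic operations.

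## 1 Introduction

A transductive learner sees the test inputs before it predicts their labels, and it often has many more of them than training examples. For kernel methods this is a computational burden: with $m$ labeled and $u$ unlabeled points, the Gram matrix has order $m+u$.

Cortes and Mohri [2006] gave a two-stage algorithm for this setting. It assigns a local estimate to each test point and then fits a ridge regression to the true and estimated labels together. Its dual form uses a kernel function at each of the $m+u$ points. Its fast form uses the *empirical kernel map* [Schölkopf and Smola, 2002], which keeps only the $m$ kernel functions at the labeled points. In their experiments with Gaussian kernels, the two forms had very similar accuracy. This paper asks how far a guarantee for the fast form could go if the local estimates, the regularization and the kernel width were all chosen ideally.

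Earlier work does not settle this. Transductive error bounds and minimax bounds [Tolstikhin and Lopez-Paz, 2016, Yang, 2026] concern a hypothesis set fixed before the sample is split. Analyses of the Nyström method give conditions under which random centers preserve the accuracy of ridge regression [Bach, 2013, Rudi et al., 2015]. Caponnetto and Yao [2010] use unlabeled points to improve upper bounds for rough targets. With noisy labels, Gaussian kernels of tuned width nearly attain the minimax rate [Eberts and Steinwart, 2013].

The closest negative results restrict the coefficients of the hypothesis. Smale and Zhou [2003] and Belkin [2018] show the limits of functions of moderate norm when the width is fixed. Platte and Driscoll [2005] study the Runge phenomenon for Gaussian interpolants. Rakhlin and Zhai [2019] and Medvedev et al. [2024] let the width vary, for Laplace and Gaussian kernels respectively, but treat the interpolant of noisy labels. For unrestricted coefficients, the usual dimension count gives only $m^{-2s/D}$ and does not distinguish one set of $m$ centers from another.

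We prove matching upper and lower bounds for the *best* function in the span. For noise-free $s$-Hölder labels with $0<s\le 1$, dimension $D\ge2$, unclipped predictions and $u$ at least a constant times $m^2$, the worst-case errors have the following orders.

| Centers | Width | Squared test error | Case $s=1$, $D=2$ |
|---|---|---|---|
| the $m$ labeled points | fixed | $(\log\log m/\log m)^{2s}$ | $(\log\log m/\log m)^2$ |
| the $m$ labeled points | best in hindsight | $(m\log^{D/2}m)^{-2s/(2s+D)}$ | $(m\log m)^{-1/2}$ |
| $m$ selected points, or all points | fixed | $m^{-2s/D}$ | $1/m$ |

The second line is our main result. Even on exact labels, the empirical kernel map improves on the classical *noisy* rate $m^{-2s/(2s+D)}$ by only a logarithmic factor. To our knowledge, this is the first polynomial separation from the minimax rate, in fixed dimension, that holds for all widths and all coefficients at once. The lower bounds also apply to kernel ridge regression, kernel gradient descent started at zero, and zero-mean Gaussian process regression, since their outputs lie in the same span.

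Section 2 defines the problem. Section 3 proves the first two lines of the table and Section 4 the third. The appendices contain the analytic tools.

## 2 Definition of the Problem

Fix $D\ge2$ and $0<s\le1$, and write $n=m+u$. A full sample $\mathcal X$ is *admissible* if it consists of $n$ distinct points of $[-1,1]^D$ whose labels satisfy

$$|y_x|\le1,\qquad |y_x-y_{x'}|\le\|x-x'\|^s. \tag{1}$$

The points are put in a uniformly random order $x_1,\dots,x_n$. The first $m$ form the training set $S$, and the test error of a function $h$ is

$$R(h)=\frac1u\sum_{i=m+1}^n\big(h(x_i)-y_{x_i}\big)^2 .$$

Let $K_\sigma(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$, with reproducing kernel Hilbert space $\mathbb H_\sigma$ and norm $\|\cdot\|_\sigma$. With $\omega(x)=\exp(-\|x\|^2/2\sigma^2)$, we have

$$K_\sigma(x,x')=\omega(x)\,\omega(x')\,e^{x\cdot x'/\sigma^2}. \tag{2}$$

Given a feature map $\Phi$ and estimates $\bar y_{x_i}$ of the test labels, the algorithm of Cortes and Mohri [2006] returns the function $h=w\cdot\Phi$ that minimizes

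$$\|w\|^2+C\sum_{i\le m}\big(h(x_i)-y_{x_i}\big)^2+C'\sum_{i>m}\big(h(x_i)-\bar y_{x_i}\big)^2. \tag{3}$$

The dual form takes $\Phi(x)=K_\sigma(\cdot,x)\in\mathbb H_\sigma$. The empirical kernel map takes $\Phi(x)=(K_\sigma(x,x_i))_{i\le m}$, so that $h$ belongs to

$$V_\sigma(S)=\operatorname{span}\{K_\sigma(\cdot,x):x\in S\}.$$

We study the two quantities

$$\mathcal E_\sigma(m,u)=\sup_{\mathcal X}\ \mathbb E\inf_{h\in V_\sigma(S)}R(h),\qquad
\mathcal E_*(m,u)=\sup_{\mathcal X}\ \mathbb E\inf_{\sigma>0}\ \inf_{h\in V_\sigma(S)}R(h), \tag{4}$$

where the suprema range over admissible samples. The infima may use the test labels. A lower bound on (4) therefore holds for every choice of estimates and every method of parameter selection.

Throughout, $m$ is sufficiently large. This threshold, and the constants in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $D$ and $s$, and also on $\sigma$ when the width is fixed. We write $x^{(1)},x^{(2)}$ for the first two coordinates of $x$, and identify $(\xi,\eta)$ with $(\xi,\eta,0,\dots,0)$.

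## 3 Error of the Empirical Kernel Map

Both upper bounds follow from the next lemma. Its proof is the standard potential argument for the Widrow–Hoff update [Cesa-Bianchi et al., 1996].

**Lemma 1** *For every admissible sample with $u\ge1$ and every $g\in\mathbb H_\sigma$,*

$$\mathbb E\inf_{h\in V_\sigma(S)}R(h)\le2\max_{x\in\mathcal X}\big(g(x)-y_x\big)^2+\frac{2\|g\|_\sigma^2}{m+1}.$$

*Proof.* Put $h_0=0$ and $h_t=h_{t-1}+e_tK_\sigma(\cdot,x_t)$, where $e_t=(g-h_{t-1})(x_t)$. Then $\|g-h_t\|_\sigma^2=\|g-h_{t-1}\|_\sigma^2-e_t^2$. Hence $\mathbb Ee_t^2\le\|g\|_\sigma^2/(m+1)$ for some $t\le m+1$. The function $h_{t-1}$ lies in $V_\sigma(S)$. Given $x_1,\dots,x_{t-1}$, each test point has the same distribution as $x_t$. So $\mathbb Ee_t^2$ is the expected mean of $(g-h_{t-1})^2$ over the test set, and the claim follows from $(a+b)^2\le2a^2+2b^2$. $\square$

This argument uses only hypotheses of moderate norm, whereas the span contains functions of arbitrarily large norm. The lower bounds show that, in the worst case, these bring no gain in rate.

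### 3.1 Fixed Width

**Theorem 1** *Fix $\sigma>0$. For all sufficiently large $m$ and all $u\ge16m^2$,*

$$\mathcal E_\sigma(m,u)\asymp\Big(\frac{\log\log m}{\log m}\Big)^{2s}.$$

*The upper bound holds for every $u\ge1$.*

*Proof.* For the upper bound, apply Lemma 1 to the function of Lemma 4(i) (Appendix A) with $k=\lfloor\log m/(2\log\log m)\rfloor$. Its squared norm is at most $m^{1/2+o(1)}$.

For the lower bound, we construct a linear relation that is satisfied by the whole span and violated by the labels. Set

$$k=\Big\lceil\frac{2\log m}{\log\log m}\Big\rceil,\qquad\beta=(k\sigma^2)^{-k},\qquad\theta=\beta^{1/3},\qquad\nu_j=(-1)^j2^{-k}\binom kj\quad(0\le j\le k).$$

Then $\beta=m^{-2+o(1)}$, so $\theta\le m^{-1/2}$. Also $\sum_j|\nu_j|=1$, and for $0\le\xi\le1$,

$$\Big|\sum_j\nu_je^{\xi j/(k\sigma^2)}\Big|=\Big(\frac{e^{\xi/(k\sigma^2)}-1}2\Big)^k\le\beta. \tag{5}$$

*The relation.* Consider the continuous map on $[-\sqrt\beta,\sqrt\beta]^{k+1}$ whose $i$th coordinate is

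$$(\eta_0,\dots,\eta_k)\mapsto\sigma^2\operatorname{arsinh}\Big(\frac1{2\theta}\sum_j\nu_j\exp\frac{ij/k^2+\eta_i\eta_j}{\sigma^2}\Big).$$

By (5) and $|\eta_i\eta_j|\le\beta$, the sum is $O(\beta)$. Each coordinate of the image is thus $O(\beta^{2/3})$, and the map sends the cube into itself. By Brouwer's theorem it has a fixed point $(\eta_j)$. Let $z_j=(j/k,\eta_j)$ and $z_\pm=(0,\pm1)$, and define

$$\Gamma(x)=\sum_j\nu_je^{x\cdot z_j/\sigma^2}-2\theta\sinh\frac{x^{(2)}}{\sigma^2}.$$

The fixed point equations say that $\Gamma(z_i)=0$ for all $i$. The derivative of $\Gamma$ in $x^{(2)}$ at $z_i$ is at most $O(\sqrt\beta)-2\theta/\sigma^2<0$. By the implicit function theorem, $\Gamma$ vanishes on a smooth arc $\gamma_i(t)=(i/k-t,\eta_i(t))$ with $\gamma_i(0)=z_i$.

By (2), the equation $\Gamma(x)=0$ says that $h=K_\sigma(\cdot,x)$ satisfies

$$\sum_j\nu_j\frac{h(z_j)}{\omega(z_j)}=\theta\,\frac{h(z_+)-h(z_-)}{\omega(z_+)}. \tag{6}$$

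Thus (6) holds on all of $V_\sigma(S)$ whenever $S$ lies on the arcs.

*The sample.* Let $n'=\lfloor n/8m\rfloor$, and choose integers $n_j\ge|\nu_j|n/2$ with sum $n-2n'-2m$. Let $W$ be the span of the functions

$$\partial_t^lK_\sigma(\cdot,\gamma_j(t))\big|_{t=0},\qquad0\le j\le k,\quad0\le l<\lfloor2mn_j/n\rfloor. \tag{7}$$

Each of them is $K_\sigma(\cdot,z_j)$ times a polynomial of degree exactly $l$. Since the $z_j$ are distinct, they are linearly independent. They are real analytic, and there are at most $2m$ of them. We can therefore choose $2m$ distinct *guard* points in $(-1,-1/2)^D$ such that no nonzero element of $W$ vanishes at all the guards.

For small $\tau>0$, the sample consists of the guards, the points $\gamma_j(\tau i)$ with $1\le i\le n_j$, and the points $(\tau i,\pm1)$ with $1\le i\le n'$. The labels are the values of $f(x)=\frac14k^{-s}\cos(\pi kx^{(1)})$, which satisfy (1).

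Call a split *good* if $S$ lies on the arcs and has at most $2mn_j/n$ points on arc $j$, for each $j$. The first condition fails with probability at most $(2n'+2m)m/n\le3/8$. The number of labeled points on arc $j$ has mean $mn_j/n\ge2^{-k-1}m$, and its variance is at most its mean. By Chebyshev's inequality, the second condition fails with probability at most $(k+1)2^{k+1}/m=o(1)$. So the split is good with probability at least $1/2$.

*The error.* Fix a good split. Suppose that $h_\tau\in V_\sigma(S)$ and $R(h_\tau)\le r$ along a sequence $\tau\to0$. A basis of $V_\sigma(S)$ is given by the successive divided differences of $t\mapsto K_\sigma(\cdot,\gamma_j(t))$ at the labeled parameters of each arc. These converge uniformly on the cube to nonzero multiples of distinct functions in (7), and the limits are linearly independent on the guards.

The guards are test points, so the values of $h_\tau$ there stay bounded. Hence the coefficients of $h_\tau$ in this basis stay bounded, and a subsequence converges uniformly to a function $h$ that satisfies (6). With $e=h-f$,

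$$\frac14\sum_j|\nu_j|\,e(z_j)^2+\frac{e(z_+)^2+e(z_-)^2}{16m}\le r .$$

Since $\nu_jf(z_j)=|\nu_j|k^{-s}/4$ and $\omega\asymp1$ on the cube, (6) and the Cauchy–Schwarz inequality give

$$k^{-s}\lesssim\sum_j|\nu_j|\,|e(z_j)|+\theta\big(1+|e(z_+)|+|e(z_-)|\big)\lesssim\sqrt r+m^{-1/2}.$$

Therefore $r\gtrsim k^{-2s}$. There are finitely many splits, so one sufficiently small $\tau$ gives $\inf_{h\in V_\sigma(S)}R(h)\gtrsim k^{-2s}$ for all good splits. $\square$

### 3.2 Tuned Width

The sample of Theorem 1 is built for one value of $\sigma$. In practice the width is selected from the data, so we now construct a single sample that is hard for all widths.

**Theorem 2** *There is a constant $\kappa$, depending only on $D$, such that for all sufficiently large $m$ and all $u\ge\kappa m^2$,*

$$\mathcal E_*(m,u)\asymp\big(m\log^{D/2}m\big)^{-2s/(2s+D)}.$$

*The upper bound holds for every $u\ge1$. For the lower bound, there is one admissible sample on which, with probability at least $1/2$, it holds for all $\sigma>0$ and all $h\in V_\sigma(S)$ simultaneously.*

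*Proof.* By Lemma 1 and Lemma 4(ii), for $0<\sigma\le1/2$,

$$\mathcal E_*(m,u)\lesssim\frac{\sigma^{2s}}{\log^s(1/\sigma)}+\frac{\sigma^{-D}}m.$$

The choice $\sigma^{2s+D}=(\log m)^s/m$ gives the upper bound.

The sample for the lower bound has two regions. In one, the labels are constant, but too few points are labeled for narrow Gaussians to cover it. In the other, the labels oscillate, and wide Gaussians can follow them only by becoming very large at nearby test points.

#### 3.2.1 The sample

Let $\epsilon=4^{-D-3}$, and let $A=A(\epsilon)$ be the integer of Proposition 1 (Appendix B). Define

$$k=2\lceil\log m\rceil,\qquad B=\Big\lceil\frac1k\Big(\frac m{\log^sm}\Big)^{1/(2s+D)}\Big\rceil,\qquad N=Bk,\qquad q=\frac N\epsilon,$$

$$\sigma_0=\frac1{4q},\qquad Y=\sigma_0\sqrt k,\qquad\delta=\frac Y{Ak}.$$

These choices give $6BY<1/2$ and

$$\delta^{2s}\asymp\frac{q^D}m\asymp\big(m\log^{D/2}m\big)^{-2s/(2s+D)}. \tag{8}$$

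Define also

$$\mu=\Big\lfloor\frac{\epsilon n}{2^{D+2}m}\Big\rfloor,\qquad T=\Big\lfloor\frac{\epsilon n}{4800\,m}\Big\rfloor,\qquad L=\Big\lfloor\frac n{2NT}\Big\rfloor.$$

Take $\kappa$ large enough that $\mu,T\ge1000m$. Then $\mu\asymp T\asymp n/m$ and $n/3\le NLT\le n/2$. The sample has four kinds of points.

1. *Grid points.* Let $\mathcal G=\frac1{2q}\{0,\dots,q-1\}^D$. Its set of midpoints is $\mathcal G'=\frac1{4q}\{0,\dots,2q-2\}^D$. Take $\mu$ disjoint copies of $\mathcal G'$, translated in the second coordinate by distinct amounts in $[0,1/4q)$.

2. *Column points.* Consider the $N$ nodes
$$\xi_{b,j}=(6b-3)Y+j\delta,\qquad1\le b\le B,\quad0\le j<k. \tag{9}$$
Choose $LT$ distinct heights $t\in[0,1]$, and take all the points $(-1+\xi_{b,j},t)$. Points with a common node form a *column*, and points with a common height form a *row*.

3. *Guards.* Divide the rows into $T$ groups of $L$ consecutive rows, and call one row of each group *guarded*. Divide $[0,6BY]$ into $1200q$ equal cells. In each cell pick an interior point $\xi$ that is not a node, and add $(-1+\xi,t)$ to every guarded row.

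4. *Fillers.* There are $o(n)$ grid points and guards. Bring the total to $n$ with further distinct points whose first coordinate is $-1+\xi_{1,0}$.

Grid points have label $1/4$. Any other point, with first coordinate $-1+\xi$, has label $\frac14\delta^s\cos(\pi\xi/\delta)$. On column $(b,j)$ this equals $(-1)^j\delta^s/4$. The two regions are at distance at least $1/2$, so (1) holds.

The expected numbers of labeled grid points and labeled guards are at most $\epsilon q^D/4$ and $N/4$. By Markov's inequality, with probability at least $1/2$,

$$S\text{ contains at most }\epsilon q^D\text{ grid points and at most }N\text{ guards.} \tag{10}$$

Fix such a split, and let $h=\sum_{x\in S}a_xK_\sigma(\cdot,x)$.

#### 3.2.2 Narrow kernels

Suppose that $\sigma\le\sigma_0$. We use a weighted form of the classical fact that exponential sums have Hankel matrices of low rank. Fix one copy of the grid, and denote the translated sets again by $\mathcal G$ and $\mathcal G'$. Define the symmetric matrix

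$$\mathbf H_{z,z'}=h\Big(\frac{z+z'}2\Big)\,e^{-\|z-z'\|^2/8\sigma^2},\qquad z,z'\in\mathcal G.$$

By the parallelogram identity, $\mathbf H=\sum_{x\in S}a_xv_xv_x^\top$, where $v_x(z)=e^{-\|z-x\|^2/4\sigma^2}$. Each $v_x$ is a tensor product over the coordinates. The vectors $v_x$ with a given value of $x^{(1)}$ therefore span at most $q^{D-1}$ dimensions. By (10),

$$\operatorname{rank}\mathbf H\le Nq^{D-1}+\epsilon q^D+N\le3\epsilon q^D. \tag{11}$$

Assume that $\sum_{z\in\mathcal G'}(h(z)-1/4)^2\le q^D/64$. Then $\operatorname{tr}\mathbf H\ge q^D/8$ by the Cauchy–Schwarz inequality, and $\sum_{z\in\mathcal G'}h(z)^2\le(2q)^D/4$. A pair $(z,z')$ is determined by its midpoint and its difference. Since $\sigma\le1/4q$,

$$\|\mathbf H\|_F^2\le\sum_{z\in\mathcal G'}h(z)^2\sum_{j\in\mathbb Z^D}e^{-\|j\|^2}\le4^{D-1}q^D.$$

It follows that $\operatorname{rank}\mathbf H\ge(\operatorname{tr}\mathbf H)^2/\|\mathbf H\|_F^2\ge4\epsilon q^D$, contrary to (11).

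Every copy of the grid thus carries a total squared error above $q^D/64$. By (10), at least $\mu-\epsilon q^D\ge\mu/2$ copies consist entirely of test points. Hence

$$R(h)\ge\frac{\mu q^D}{128\,n}\gtrsim\frac{q^D}m. \tag{12}$$

#### 3.2.3 Wide kernels

Suppose that $\sigma>\sigma_0$, and assume for a contradiction that $R(h)\le10^{-5}\delta^{2s}$. Call a column point *wrong* if $|h(x)-y_x|>\delta^s/8$. Counting the labeled points as well, at most $64\cdot10^{-5}n+m$ column points are wrong.

Along a column the label is constant, and $h$ is a combination of at most $m$ univariate Gaussians. By Lemma 5(i), this combination either is zero or takes each value at most $2m$ times. In each column, therefore, at most $4m$ groups contain both a wrong point and a point that is not wrong. Among the $NT$ column points on guarded rows, the fraction of wrong ones is then at most

$$\frac{64\cdot10^{-5}n+m}{NLT}+\frac{4m}T<\frac1{100}.$$

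So at most $0.16\,T$ guarded rows have more than $N/16$ wrong points. At most $N$ guarded rows contain a labeled guard. Since $R(h)\le1$, at most $n/(m-1)^2=o(T)$ of them contain an unlabeled guard where $|h|>m$. Some guarded row, at height $t$, has none of these three defects.

Let $F(\xi)=h(-1+\xi,t)$. By (10), the labeled points have at most $N+2q+N\le3q$ distinct first coordinates. Thus $F$ is a combination of at most $3q$ Gaussians of width $\sigma\ge Y/\sqrt k$. It satisfies $|F|\le m$ at a point of every cell, and $(-1)^jF(\xi_{b,j})\ge\delta^s/8$ at all but at most $N/16$ nodes. Proposition 1 gives

$$\delta^s/8\le me^{-k}\le1/m.$$

This is impossible for large $m$, because $\delta^{2s}\gtrsim1/m$ by (8). Hence $R(h)>10^{-5}\delta^{2s}$. Together with (8) and (12), this proves the theorem. $\square$

Both lower bounds concern approximation alone. If independent centered noise is added to the labels, they continue to bound the expected error in excess of the noise variance, for any algorithm with output in the span. At a constant noise level, Theorem 1 still excludes polynomial rates, while the bound of Theorem 2 falls below the statistical error.

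## 4 Transductive Regression with Selected Centers

We now show that the loss comes from the position of the centers, and that $m$ of them are enough. The algorithm keeps both stages of Cortes and Mohri [2006] and also uses the unlabeled points to choose the feature map. Its ingredients are standard. The width $\sigma>0$ is arbitrary and fixed.

### 4.1 Local Estimates

For each $x\in\mathcal X$, let $\bar y_x$ be the label of a nearest point of $S$. The following bound is the usual packing argument for nearest neighbors [Biau and Devroye, 2015].

**Lemma 2** *For every admissible sample and every $i>m$, $\ \mathbb E(\bar y_{x_i}-y_{x_i})^2\lesssim m^{-2s/D}$.*

*Proof.* For each point $x$ of $S\cup\{x_i\}$, let $\rho_x$ be its distance to the nearest other point of that set. The open balls of radii $\rho_x/2$ are disjoint and lie in a fixed bounded set, so $\sum_x\rho_x^D\lesssim1$. By exchangeability, $\mathbb E\rho_{x_i}^D\lesssim1/m$. Since $2s\le D$, the claim follows from (1) and Jensen's inequality. $\square$

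### 4.2 Selection of the Centers

Choose $z_1,\dots,z_m\in\mathcal X$ in turn. The point $z_j$ maximizes the distance in $\mathbb H_\sigma$ from $K_\sigma(\cdot,z_j)$ to the span of the kernel functions already chosen. Call this distance $\pi_j$, and let $Z=\{z_1,\dots,z_m\}$.

This procedure is the pivoted Cholesky factorization [Fine and Scheinberg, 2001]. In $O(nm^2)$ operations, it also gives the values on $\mathcal X$ of an orthonormal basis $\phi_1,\dots,\phi_m$ of $V_\sigma(Z)$. Its fast convergence for Gaussian kernels is known [Santin and Haasdonk, 2017]. We include a proof of the form that we need.

**Lemma 3** *Let $r=\lfloor(m/2)^{1/D}\rfloor$. Then $\pi_m^2\le\exp\big(-(\frac12-o(1))\,r\log r\big)$, uniformly over admissible samples.*

*Proof.* Let $\mathbf K$ be the Gram matrix of $Z$. The $\pi_j$ are nonincreasing and $\prod_j\pi_j^2=\det\mathbf K$. Expand the last factor of (2) in a power series. The terms of degree below $r$ contribute a matrix of rank at most $r^D\le m/2$. The remainder is positive semidefinite, with diagonal entries at most $\tau=(D/\sigma^2)^r/r!\le1$. So at least half of the eigenvalues of $\mathbf K$ are at most $m\tau$, and all are at most $m$. Therefore $\pi_m^2\le m\sqrt\tau$. $\square$

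### 4.3 Global Optimization

Minimize (3) with $\Phi(x)=(\phi_1(x),\dots,\phi_m(x))$. As with the empirical kernel map, this requires one $m\times m$ linear system and $O(nm^2)$ arithmetic operations in all.

**Theorem 3** *Fix $\sigma>0$. Let $m$ be sufficiently large, $u\ge m$, and $C=C'\ge e^m$. On every admissible sample, the resulting hypothesis satisfies*

$$\mathbb ER(h)\lesssim m^{-2s/D}.$$

*The dual form with the same estimates and parameters satisfies the same bound. Conversely, every transductive algorithm has expected error $\gtrsim m^{-2s/D}$ on some admissible sample.*

*Proof.* Let $g$ be the function of Lemma 4(i) with $k=\lfloor r/4\rfloor$. Then $\|g\|_\sigma^2\le\exp((\frac14+o(1))\,r\log r)$. Let $g'$ be its orthogonal projection onto $V_\sigma(Z)$. Every $K_\sigma(\cdot,x)$ with $x\in\mathcal X$ is within distance $\pi_m$ of this space, so $|g(x)-g'(x)|\le\pi_m\|g\|_\sigma$. By Lemma 3,

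$$\max_{x\in\mathcal X}|g'(x)-y_x|\lesssim m^{-s/D}.$$

Write $\|\cdot\|_{\mathcal X}$ for the Euclidean norm of a vector of values on $\mathcal X$. The penalty in (3) equals $\|h\|_\sigma^2$, and $\bar y=y$ on $S$. Comparing $h$ with $g'$ gives

$$\|h-\bar y\|_{\mathcal X}\le\|g'-\bar y\|_{\mathcal X}+\|g\|_\sigma/\sqrt C,$$

and hence

$$\|h-y\|_{\mathcal X}\le2\|\bar y-y\|_{\mathcal X}+\|g'-y\|_{\mathcal X}+\|g\|_\sigma/\sqrt C.$$

The last term is exponentially small, since $r\log r=o(m)$. Squaring, dividing by $u\ge n/2$ and applying Lemma 2 proves the upper bound. The same comparison applies to the dual form.

For the converse, divide the $n$ points as evenly as possible into $2m$ small clusters at mutual distance $\gtrsim m^{-1/D}$. Give each cluster the label $\pm cm^{-s/D}$, with independent uniform signs and with $c$ small enough for (1). The cluster of a test point meets $S$ with probability at most $m(\lceil n/2m\rceil-1)/(n-1)\le1/2$. When it does not, any prediction has expected squared error at least $c^2m^{-2s/D}$. Some choice of signs then gives the claim. $\square$

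## 5 Conclusion

For Gaussian kernels, noise-free Hölder labels and at least a constant times $m^2$ test points, we determined the worst-case error of the empirical kernel map up to constants. It is logarithmic for a fixed width, and it remains polynomially above the minimax rate under any tuning of the width. Better estimates or regularization cannot close this gap. Selecting the centers from the full sample closes it at the same arithmetic cost.

The hard samples depend on $m$ and $u$ and the constants are large, so these results do not conflict with the experiments of Cortes and Mohri [2006]. Theorem 3 assumes exact arithmetic. The lower bounds do not cover clipped predictions, an added offset, or hypotheses that mix several widths. We leave these cases open, as well as the range $m\ll u\ll m^2$.

## A Approximation in Gaussian Spaces

This appendix proves the two approximation estimates used in the upper bounds. Both follow from classical arguments.

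**Lemma 4** *Let $\mathcal X$ be admissible.*

*(i) Fix $\sigma>0$. There is $c_1=c_1(D,s,\sigma)$ such that, for every $k\ge1$, some $g\in\mathbb H_\sigma$ satisfies $\max_{\mathcal X}|g(x)-y_x|\lesssim k^{-s}$ and $\|g\|_\sigma^2\le c_1^k\,k!$.*

*(ii) For $0<\sigma\le1/2$, some $g\in\mathbb H_\sigma$ satisfies $\max_{\mathcal X}|g(x)-y_x|\lesssim\sigma^s\log^{-s/2}(1/\sigma)$ and $\|g\|_\sigma^2\lesssim\sigma^{-D}$. The constants do not depend on $\sigma$.*

*Proof.* The function $x\mapsto\min_{x'\in\mathcal X}(y_{x'}+\|x-x'\|^s)$ is an $s$-Hölder extension of the labels. Multiplying it by a fixed smooth cutoff, equal to one on the cube, gives an extension $f$ with uniformly bounded support and Hölder norm.

(i) Jackson's theorem states that a function of bounded $s$-Hölder norm on the cube is within $O(k^{-s})$ of a polynomial of total degree at most $k$. Let $P=\sum_\alpha P_\alpha x^\alpha$ be such a polynomial for $f/\omega$, and put $g=\omega P$. Since $P$ is bounded on the cube, its Chebyshev expansion gives $\sum_\alpha|P_\alpha|\le e^{O(k)}$. The functions $\omega(x)x^\alpha/(\sigma^{|\alpha|}\sqrt{\alpha!})$ are orthonormal in $\mathbb H_\sigma$ [Steinwart et al., 2006]. Thus $\|g\|_\sigma^2=\sum_\alpha\alpha!\,\sigma^{2|\alpha|}P_\alpha^2\le c_1^k\,k!$.

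(ii) Fix a real Schwartz function $\psi$ of integral one, with $|\widehat\psi|\le1$ and $\widehat\psi$ supported in the unit ball. Let $\psi_t=t^{-D}\psi(\cdot/t)$. Then $f-f*\psi_t$ is $O(t^s)$ in both $L_\infty$ and $L_2$. In particular, $\int_{\|v\|>1/\sigma}|\widehat f(v)|^2dv\lesssim\sigma^{2s}$.

Take $g=f*\psi_t$ with $t=\sigma/\sqrt{4s\log(1/\sigma)}$. The error bound follows at once. Splitting the Fourier expression of the norm at $\|v\|=1/\sigma$ gives

$$\|g\|_\sigma^2\lesssim\sigma^{-D}\int_{\|v\|\le1/t}|\widehat f(v)|^2e^{\sigma^2\|v\|^2/2}\,dv\lesssim\sigma^{-D}\big(1+\sigma^{2s}e^{\sigma^2/2t^2}\big)=2\sigma^{-D}.\qquad\square$$

## B Oscillation of Sums of Gaussians

A real combination of at most $J$ univariate Gaussians of width $\sigma$ extends to an entire function

$$F(\zeta)=e^{-\zeta^2/2\sigma^2}p(\zeta),\qquad p(\zeta)=\sum_{j=1}^Ja_je^{\lambda_j\zeta},\qquad\zeta=\xi+i\eta, \tag{13}$$

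with real $a_j$ and distinct real $\lambda_j$. We use the following classical consequence of Rolle's theorem [Pólya and Szegő, 1976, Part V]. If the $P_j$ are nonzero real polynomials, then $\sum_jP_j(\xi)e^{\lambda_j\xi}$ has fewer than $\sum_j(1+\deg P_j)$ real zeros. Part (ii) of the next lemma is an estimate of the kind introduced by Voorhoeve [1976].

**Lemma 5** *Let $F\not\equiv0$ be as in (13).*

*(i) On the real line, $F$ has fewer than $2J$ critical points. Consequently, it takes each value at most $2J$ times, and for $M>0$ the set $\{|F|>M\}$ has fewer than $2J$ components.*

*(ii) For almost every $\eta$, $\ \int_{\mathbb R}\big|\partial_\eta\log|p(\xi+i\eta)|\big|\,d\xi\le\pi J$.*

*Proof.* (i) Apply the zero count to $e^{\xi^2/2\sigma^2}F'(\xi)$, in which the coefficients are linear polynomials. The second claim follows from Rolle's theorem. Since $F$ vanishes at infinity, each component of $\{|F|>M\}$ contains a critical point.

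(ii) For all but countably many $\eta$, the function $p$ has no zero at height $\eta$, and so has a smooth argument $\vartheta(\xi)$ along that line. For $\alpha\in[0,\pi)$, the function $\xi\mapsto\operatorname{Im}(e^{-i\alpha}p(\xi+i\eta))$ is a real exponential sum with at most $J$ terms. It vanishes identically for at most one $\alpha$. Thus $\vartheta$ takes almost every value modulo $\pi$ fewer than $J$ times, which gives $\int|\vartheta'|\le\pi J$. By the Cauchy–Riemann equations, $\partial_\eta\log|p|=-\vartheta'$. $\square$

The next lemma turns this control of vertical variation into a bound on a disc. Its proof is in the spirit of Carleman's convexity method.

**Lemma 6** *Let $F\not\equiv0$ be entire, and let $M,\Lambda>0$. Suppose that the set $\{\xi\in[-3,3]:|F(\xi)|>M\}$ has measure at most $1/2$, and that*

$$\iint_{[-3,3]^2}\big|\partial_\eta\log|F|\big|\,d\xi\,d\eta\le\Lambda.$$

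*Then $|F(\zeta)|\le Me^{6\Lambda}$ for $|\zeta|\le1$.*

*Proof.* By averaging, there is $a\in(-3,-2)$ such that $|F(a)|\le M$, the segment $\{a\}\times[-3,3]$ contains no zero of $F$, and the variation of $\log|F|$ on that segment is at most $2\Lambda$. Then $|F|\le Me^{2\Lambda}$ on the segment. Choose $a'\in(2,3)$ in the same way.

On $[a,a']\times[-3,3]$, define $U=\max\{0,\log(|F|/M)-3\Lambda\}$. This function is Lipschitz and subharmonic, and it vanishes near the two vertical sides. Let $\chi\ge0$ be smooth, supported in $(-3,3)$, equal to one on $[-2,2]$, and such that $|\chi'|\le2$. Since $U$ vanishes near the sides, we may test $\Delta U\ge0$ against the nonnegative function $(9-\xi^2)\chi(\eta)$. This gives

$$0\le-2\iint U\chi-\iint(\partial_\eta U)(9-\xi^2)\chi' .$$

Almost everywhere $|\partial_\eta U|\le\big|\partial_\eta\log|F|\big|$, so $\iint U\chi\le9\Lambda$. For $|\zeta|\le1$, the unit disc centered at $\zeta$ lies in $[-2,2]^2$. The mean value inequality yields $U(\zeta)\le9\Lambda/\pi<3\Lambda$. $\square$

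**Proposition 1** *Let $0<\epsilon\le1$, and let $A$ be the least integer with $\log(A-1)\ge7200/\epsilon+4$. Let $B$, $k$ and $q=Bk/\epsilon$ be positive integers, with $k$ even. Let $Y>0$ and $\delta=Y/(Ak)$, and define the nodes $\xi_{b,j}$ by (9). Let $F$ be a real combination of at most $3q$ Gaussians of common width $\sigma\ge Y/\sqrt k$, with arbitrary centers. Suppose that, for some $M,\rho>0$:*

*(a) each of the $1200q$ equal cells of $[0,6BY]$ contains a point where $|F|\le M$;*

*(b) $(-1)^jF(\xi_{b,j})\ge\rho$ at all but at most $Bk/16$ nodes.*

*Then $\rho\le Me^{-k}$.*

*Proof.* Let $Q_b$ be the square of side $6Y$ centered at $\xi_{b,0}$ in the complex plane. These $B$ squares have disjoint interiors, and their real sections tile $[0,6BY]$. We discard three families of squares.

First, discard those with more than $k/4$ nodes that violate the inequality in (b). There are at most $B/4$ of them.

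Second, let $E=\{\xi\in[0,6BY]:|F(\xi)|>M\}$. By Lemma 5(i), it has at most $6q$ components. By (a), each is at most two cells long. So $E$ has measure at most $0.06\,BY$. Discard the squares that meet $E$ in measure above $Y/2$. There are at most $0.12\,B$ of them.

Third, Lemma 5(ii) gives $\sum_b\iint_{Q_b}\big|\partial_\eta\log|p|\big|\le18\pi qY$. Discard the squares whose integral exceeds $72\pi qY/B=72\pi kY/\epsilon$. There are at most $B/4$ of them.

Some square $Q_b$ remains. Since $\partial_\eta\log|F|=\eta/\sigma^2+\partial_\eta\log|p|$,

$$\frac1Y\iint_{Q_b}\big|\partial_\eta\log|F|\big|\le\frac{54Y^2}{\sigma^2}+\frac{72\pi k}\epsilon\le\frac{300k}\epsilon.$$

Lemma 6, applied to $\zeta\mapsto F(\xi_{b,0}+Y\zeta)$, shows that $|F|\le Me^{1800k/\epsilon}$ on the disc of radius $Y$ centered at $\xi_{b,0}$.

Split the $k$ nodes of $Q_b$ into $k/2$ adjacent pairs. In at least $k/4$ pairs, both nodes satisfy the inequality in (b), and $F$ changes sign between them. The interval $[\xi_{b,0},\xi_{b,0}+Y/A]$ therefore contains distinct zeros $\zeta_1,\dots,\zeta_l$ of $F$ with $l\ge k/4$, and a node $\xi$ with $|F(\xi)|\ge\rho$. The maximum principle for $F(\zeta)/\prod_i(\zeta-\zeta_i)$ on the disc gives

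$$\rho\le Me^{1800k/\epsilon}\Big(\frac{Y/A}{Y-Y/A}\Big)^l\le Me^{1800k/\epsilon}(A-1)^{-k/4}\le Me^{-k}.\qquad\square$$
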